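\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{cite}

\newcommand{\pts}{\mathit{pts}}
\newcommand{\ts}{\mathit{ts}}
\newcommand{\wts}{\mathit{wts}}
\newcommand{\rts}{\mathit{rts}}
\newcommand{\st}{\mathit{start}}
\newcommand{\en}{\mathit{end}}
\newcommand{\Lin}{\mathrm{Lin}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Proof of Completeness for the Tardis Ordering Rule\\
in Symmetric, Composable Coherence Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tardis is proved sequentially consistent by ordering operations by logical
timestamp and breaking ties by physical time. We prove a converse. Consider
an asynchronous memory made of identical, independent banks, whose
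interchangeable processors issue one operation at a time and carry a
timestamp that they may raise. Assume that, as in Tardis, a flag can be
passed through an unused bank without changing the timestamp. Such a memory
is sequentially consistent for all numbers of processors and banks if and
only if there is a single total preorder on timestamps under which, with
ties broken by physical time, every address is linearizable. If timestamps
are rationals that are only compared, two cases remain: ordinary
linearizability and the order used by Tardis. If, in addition, each address
is governed by finitely many rules that only copy data and track boundedly
many caches, then sequential consistency at all system sizes is decidable in
polynomial space.
\end{abstract}

\section{Introduction} \label{sec:intro}

Tardis~\cite{tardis} is a cache coherence protocol in which a store does not
invalidate the copies held by other caches. The store moves ahead in logical
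time, and the old copies stay readable at earlier logical times. Yu,
Vijayaraghavan and Devadas~\cite{proof} proved that the protocol implements
{\it Sequential Consistency} (SC)~\cite{lamport}. Their proof sorts
operations by timestamp and breaks ties by physical time, an order known as
{\it physiological time}~\cite{tardis}. Each of their invariants concerns a
single address, so the proof does not depend on the size of the machine.

It is not evident that a correct protocol should have such a proof. SC is
not a local property: every address can be sequentially consistent while the
memory as a whole is not~\cite{hw}. A designer must impose something
stronger on each address. Invalidation protocols impose linearizability in
physical time, and Tardis imposes its timestamp invariants. Is there a third
way? Could richer timestamps keep independent addresses consistent for a
reason that no logical clock explains?

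We show that the answer is no, under the following assumptions. The memory
consists of identical, asynchronous banks that interact only through the
timestamps carried by processors. Processors are interchangeable, issue one
operation at a time, and may raise their timestamps. The protocol can
{\it relay}, which means that one processor can pass a flag to another
through an unused bank with no change of timestamp. Tardis has these
properties under every lease policy. The timestamps may come from any
preordered set, and a bank may have any amount of state.

Our main result (Theorem~\ref{thm:main}) is that such a protocol is SC for
all numbers of processors and banks if and only if it has a {\it clock}. A
clock is a total preorder on timestamps, the same for all executions, in
whose physiological time every address is linearizable. The ordering rule of
Tardis is therefore a complete proof method for this class. The ``if''
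direction is the standard locality argument~\cite{hw}. The contribution is
the converse, which has to extract one clock from memory orders that are
chosen separately for each execution and need not mention timestamps at all.

Three consequences follow for the same class. First, the maximal correct
protocols correspond one-to-one to clocks. Second, a correct protocol that
only compares rational timestamps is either linearizable or ordered as
Tardis is. This gives a polynomial-space algorithm that decides SC, at all
system sizes at once, for rule-based protocols that only copy data and track
boundedly many caches per address. The algorithm needs no assumption on the
order in which stores take effect. Third, a copy of an unwritten address
that is never invalidated must behave as a lease, and a single store can
exhaust all such leases at once.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:proof}
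proves completeness. Section~\ref{sec:decide} contains the dichotomy and the
algorithm, and Section~\ref{sec:lease} treats leases.
Section~\ref{sec:norelay} shows that relaying cannot be dropped from the
main theorem, and proves a dichotomy without it for processors that always
advance their timestamps. Sections~\ref{sec:related}
and~\ref{sec:conclusion} discuss earlier work and what remains open.

\section{Timestamp Coherence Protocols} \label{sec:model}

We describe the system in Section~\ref{sec:system}, state the correctness
requirement in Section~\ref{sec:sc}, and place Tardis in the model in
Section~\ref{sec:tardis}.

\subsection{System Description} \label{sec:system}

There is an unlimited supply of processors and of {\it banks}. A bank is a
set of addresses together with everything that the protocol keeps for them:
L1 lines, L2 lines and messages in flight. Different banks have different
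addresses, and every address initially holds $0$.

A load or store $X$ consists of two {\it events}. Its request carries a
timestamp $\pts(X)$ and its response carries a timestamp $\ts(X)$.
Timestamps belong to a nonempty set $T$ with a reflexive and transitive
relation $\le$. They may be integers, but they may also be vectors or sets.

\begin{definition}[History]
A history is a finite sequence of events, listed in physical order. The
events of each processor alternate between requests and responses, starting
with a request, and their timestamps are nondecreasing.
\end{definition}

A processor may thus raise its timestamp between operations, as Tardis
processors do~\cite{tardis}. Its last request may be unanswered. We count an
unanswered store as an operation, because its value may already have been
read. We do not count an unanswered load.

\begin{definition}[Protocol and Execution] \label{def:protocol}
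A protocol $P$ is a set of histories of one bank that is closed under
permuting the processors, with timestamps left unchanged. An execution of
$P$ is a history over any number of banks whose restriction to each bank
that it uses belongs to $P$.
\end{definition}

This definition contains our structural assumptions. A bank's behavior does
not depend on which bank it is, on the names of the processors, or on how
many idle processors exist. Banks share no state and have no synchronized
clocks, so their histories may interleave in any way that the processors
permit.

\subsection{Sequential Consistency and Signals} \label{sec:sc}

A total order on operations is {\it legal} if every load returns the value
of the last earlier store to its address, or $0$ if there is none.

\begin{definition}[Sequential Consistency]
An execution is SC if its operations have a legal order $<_m$ that contains
the program order $<_p$. A protocol is SC if all its executions are.
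\end{definition}

A {\it signal} from $p$ to $q \ne p$ with timestamp $t$ is the following
history of an otherwise unused bank. Processor $p$ stores $1$ to some
address. After the store is answered, $q$ loads that address and obtains
$1$. All four events carry $t$. Every legal order puts the store of a signal
before its load.

\begin{definition}[Relaying and Composability]
Let $P^+$ be $P$ together with all signals. $P$ relays if $P^+ = P$. $P$ is
composable if $P^+$ is SC.
\end{definition}

For a protocol that relays, composability is just SC for all numbers of
processors and banks. For other protocols it also requires SC to survive
when processors hand timestamps to one another by some other route.

\subsection{Protocol Specification for Tardis} \label{sec:tardis}

For Tardis, $T$ is the set of positive integers. Every copy of a line holds
data, a write timestamp $\wts$ and a read timestamp $\rts$, all initially
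$0$. The specification in~\cite{proof} allows buffers that are FIFO only for
each address, and with such buffers each address is a bank. When main memory
is added, the addresses that share a memory timestamp form a bank.
Table~\ref{tab:rules} summarizes the rules. We call the L2 line the
{\it home}.

\begin{table}[t]
\caption{Tardis for one address, with message delivery made atomic.}
\label{tab:rules}
\begin{center}
{\small
\begin{tabular}{|l|l|p{3.2in}|}
\hline
{\bf Rule} & {\bf Condition} & {\bf Action} \\ \hline
Sharer load & valid copy, $\pts \le \rts$ &
answer with $\ts = \max(\pts,\wts)$ \\ \hline
Load miss & no owner &
set the home's $\rts$ to any value $\ge \max(\pts,\rts)$; copy the home to
the cache \\ \hline
Store miss & no owner &
copy the home to the cache, which becomes the owner \\ \hline
Owner load & cache is the owner &
$\rts := \max(\pts,\rts)$; answer with $\ts = \max(\pts,\wts)$ \\ \hline
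Owner store & cache is the owner &
write the data; answer with $\ts = \max(\pts,\rts+1)$; $\wts := \rts := \ts$
\\ \hline
Write back & cache is the owner &
copy the cache to the home; the cache becomes a sharer \\ \hline
\end{tabular}}
\end{center}
\end{table}

Tardis relays. On an unused line, a store with $\pts = t$ receives
$\max(t,1) = t$. A later load with $\pts = t$ obtains the stored value and
receives $\max(t,t) = t$, whatever lease it is granted. A directory protocol
that always answers with $\ts = \pts$ also relays.

\section{Proof of Completeness} \label{sec:proof}

We state the theorem in Section~\ref{sec:physio}. Its easy direction rests
on the basic lemma of Section~\ref{sec:basic}, and the converse on the
timestamp lemmas of Section~\ref{sec:ts}.

\subsection{Physiological Time} \label{sec:physio}

A {\it timing} of a history maps its events into a linearly ordered set. We
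write $\st(X)$ and $\en(X)$ for the images of the request and the response
of $X$, and require $\st(X) \le \en(X)$. An unanswered store has
$\en(X) = +\infty$. We say that $X$ {\it precedes} $Y$ if $\en(X) < \st(Y)$.

\begin{definition}[Linearizability]
A history is linearizable in a timing if, for each address, the operations
on that address have a legal order in which $X$ comes before $Y$ whenever
$X$ precedes $Y$.
\end{definition}

{\it Physical time} maps the $j$-th event to $j$. It gives the usual notion
of linearizability~\cite{hw}.

\begin{definition}[Clock]
A clock is a total preorder $\preceq$ on $T$ that contains $\le$. Its
equivalence classes are called epochs. The physiological time of $\preceq$
maps the $j$-th event, if it carries timestamp $t$, to the pair
$(\text{epoch of } t,\ j)$. Pairs are compared lexicographically.
\end{definition}

We write $t \prec u$ if $t \preceq u$ and not $u \preceq t$. We say that
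$\preceq$ is a {\it clock for} $P$ if every history of $P$ is linearizable
in the physiological time of $\preceq$.

The clock with one epoch gives physical time. When $\le$ is a linear order,
it is itself a clock, and we call its physiological time {\it Tardis time}.
The proof in~\cite{proof} shows that $\le$ is a clock for Tardis, with each
operation taking effect at its response.

\begin{theorem}[Completeness] \label{thm:main}
A protocol is composable if and only if there is a clock for it. In
particular, a protocol that relays is SC if and only if there is a clock for
it.
\end{theorem}

It is the ordering rule of~\cite{proof} that is necessary. The particular
invariants used there are stronger. For instance, they forbid two stores to
one address with equal timestamps, which Theorem~\ref{thm:main} allows.

\subsection{Basic Lemma} \label{sec:basic}

The basic lemma is the locality theorem of Herlihy and Wing~\cite{hw},
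stated for an arbitrary timing.

\begin{lemma} \label{lem:local}
Suppose that an execution is linearizable in a timing in which $X$ precedes
$Y$ whenever $X <_p Y$. Then the execution is SC.
\end{lemma}

\begin{proof}
For each address, let $X_1, X_2, \dots$ be its legal order, and put
$\pi(X_j) = \max_{i \le j} \st(X_i)$. If $i \le j$, then $X_j$ does not
precede $X_i$, so $\st(X_i) \le \en(X_j)$. Hence
$\st(X_j) \le \pi(X_j) \le \en(X_j)$.

Sort all operations by $\pi$. Break ties first by address and then by
position in the order of that address. This keeps the order of every
address, so it is legal. If $X <_p Y$, then
$\pi(X) \le \en(X) < \st(Y) \le \pi(Y)$.
\end{proof}

\subsection{Timestamp Lemmas} \label{sec:ts}

For the converse we run many copies of one execution, at all possible
speeds, next to a group of {\it timekeepers}. A timekeeper is a processor
that holds one timestamp forever and issues a marker operation in every time
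slot. Signals confine each operation of each copy between two markers. An SC
order of the whole system has to order the markers somehow, and Ramsey's
theorem finds a set of slots on which it does so lexicographically.

Let $E$ be an execution of $P^+$ with events $e_1, \dots, e_n$, and let $F$
be its set of timestamps. Fix $r \ge n$. For every $n$-element set
$S = \{s_1 < \dots < s_n\} \subseteq \{1, \dots, r\}$, take a copy $E_S$ of
$E$ on its own processors and banks, and assign its event $e_j$ to slot
$s_j$. For every $t \in F$, take a further processor $c_t$.

The sequence $E^{(r)}$ runs the slots $1, \dots, r$ in order. Slot $s$ has
three phases.
\begin{enumerate}
\item The responses assigned to $s$ occur one by one. After a processor
receives a response with timestamp $t$, it signals $c_t$ with timestamp $t$.
\item Each $c_t$ signals a new processor with timestamp $t$. The store of
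this signal is the {\it marker} $m(t,s)$.
\item The requests assigned to $s$ occur one by one. Before a processor
issues a request with timestamp $t$, it is signaled by $c_t$ with timestamp
$t$.
\end{enumerate}
Every signal uses a new bank and finishes before anything else happens.

\begin{lemma} \label{lem:marker}
$E^{(r)}$ is an execution of $P^+$. Every legal order $<_m$ of $E^{(r)}$
that contains $<_p$ has the following properties.

{\bf Property 1:} If $s < s'$, then $m(t,s) <_m m(t,s')$.

{\bf Property 2:} If an operation $X$ of a copy has its request in slot $s$,
then $m(\pts(X),s) <_m X$.

{\bf Property 3:} If an operation $X$ of a copy has its response in slot
$s$, then $X <_m m(\ts(X),s)$.
\end{lemma}

\begin{proof}
Each copy has at most one event in each slot, so its events keep their
order. Every bank therefore sees either a signal or a renamed bank history
of $E$. A processor of a copy takes part in a signal only just after one of
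its responses or just before one of its requests. At those moments it has no
request outstanding, and the signal repeats the timestamp of the adjacent
event. Timekeepers use a constant timestamp. So $E^{(r)}$ is an execution of
$P^+$.

Property 1 is program order at $c_t$. For Property 2, let $W$ and $R$ be the
store and the load of the signal sent before $X$ in phase 3. Then
$m(\pts(X),s) <_p W <_m R <_p X$. For Property 3, let $W$ and $R$ belong to
the signal sent after $X$ in phase 1. Then
$X <_p W <_m R <_p m(\ts(X),s)$.
\end{proof}

\begin{lemma} \label{lem:finite}
Let $P$ be composable, let $F \subseteq T$ be finite and nonempty, and let
$h_1, \dots, h_k \in P$ have all their timestamps in $F$. Then there is a
total preorder on $F$ that contains the restriction of $\le$ to $F$, and in
whose physiological time every $h_i$ is linearizable.
\end{lemma}

\begin{proof}
Let $E$ run $h_1, \dots, h_k$ one after another on disjoint processors and
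banks. Then, for every pair $t \le u$ in $F$, let a new processor send a
signal with timestamp $t$ and then a signal with timestamp $u$, each to a
new receiver. This is an execution of $P^+$ with timestamp set $F$ and with
$n \ge 3$ events.

By Ramsey's theorem~\cite{grs}, there is an $r$ such that every coloring of
the pairs from $\{1, \dots, r\}$ with $2^{|F|^2}$ colors has an $n$-element
set whose pairs all have one color. Since $P$ is composable, $E^{(r)}$ has a
legal order $<_m$ containing $<_p$. Color the pair $s < s'$ with the
relation
\[
\{ (t,u) \in F^2 : m(t,s) <_m m(u,s') \}.
\]
Let $S = \{s_1 < \dots < s_n\}$ be a set whose pairs have one color, and
call that color $\preceq$.

{\it The relation $\preceq$ is a total preorder.} It is reflexive by
Property 1. If $t \preceq u$ and $u \preceq v$, then
$m(t,s_1) <_m m(u,s_2) <_m m(v,s_3)$, so $t \preceq v$. If $t \preceq u$
fails, then $m(u,s_2) <_m m(t,s_1)$. Property 1 then gives
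\[
m(u,s_1) <_m m(u,s_2) <_m m(t,s_1) <_m m(t,s_2),
\]
so $u \preceq t$.

{\it Markers in $S$ follow physiological time.} We claim that, for distinct
$s, s' \in S$,
\begin{equation} \label{eq:lex}
t \prec u, \ \text{ or } \ t \preceq u \text{ and } s < s'
\quad \Longrightarrow \quad m(t,s) <_m m(u,s').
\end{equation}
If $s < s'$, this is the definition of $\preceq$. If $s' < s$, then
$t \prec u$, so $u \preceq t$ fails. This says that $m(u,s')$ is not before
$m(t,s)$, which proves the claim.

{\it The relation $\preceq$ contains $\le$.} Let $t \le u$. In the copy
$E_S$, let $X <_p Y$ be the two stores of the processor added for this pair.
The request of $X$ lies in a slot $s \in S$, and the response of $Y$ in a
later slot $s' \in S$. Properties 2 and 3 give
$m(t,s) <_m X <_m Y <_m m(u,s')$, so $t \preceq u$.

{\it Each $h_i$ is linearizable.} Identify $h_i$ with its image in $E_S$,
where the order of slots is the physical order of events. Suppose that $X$
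precedes $Y$ in physiological time. Let $s$ be the slot of the response of
$X$, and $s'$ that of the request of $Y$. By Property 3, \eqref{eq:lex} and
Property 2,
\[
X <_m m(\ts(X),s) <_m m(\pts(Y),s') <_m Y.
\]
No other part of $E^{(r)}$ uses the bank of this image. The restriction of
$<_m$ to each of its addresses is therefore legal, and we have shown that it
respects precedence.
\end{proof}

It remains to make the preorder independent of the histories.

\begin{proof}[Theorem~\ref{thm:main} Proof]
Let $\preceq$ be a clock for $P$. Signals are linearizable under every
clock, and restricting a history to one bank does not change precedence. So
every execution of $P^+$ is linearizable in the physiological time of
$\preceq$. If $X <_p Y$, then $\ts(X) \preceq \pts(Y)$ and $X$ is answered
before $Y$ is requested, so $X$ precedes $Y$. By Lemma~\ref{lem:local}, $P$
is composable.

Conversely, let $P$ be composable. The binary relations on $T$ form the
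product space $\{0,1\}^{T \times T}$, which is compact. Let $F \subseteq T$
be finite and nonempty, and let $H \subseteq P$ be a finite set of histories
with timestamps in $F$. Let $C(F,H)$ be the set of relations whose
restriction to $F$ satisfies the conclusion of Lemma~\ref{lem:finite} for
$H$. This set is nonempty by that lemma. It is closed because membership
depends on finitely many coordinates. Moreover,
\[
C(F \cup F', H \cup H') \subseteq C(F,H) \cap C(F',H').
\]
By compactness, some relation belongs to all these sets. Reflexivity,
transitivity, totality and containment of $\le$ each involve at most three
timestamps at a time, so this relation is a clock. Every history of $P$
belongs to some $H$, so it is a clock for $P$.
\end{proof}

The theorem classifies the most permissive correct protocols. Fix $T$, the
addresses of a bank and the data values. For a clock $\preceq$, let
$\Lin(\preceq)$ be the protocol that contains all bank histories
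linearizable in its physiological time.

\begin{corollary} \label{cor:max}
The map $\Lin$ is a bijection from clocks onto the composable protocols that
are maximal under inclusion. Banks running protocols $P_1$ and $P_2$ can be
mixed freely with each other and with signals, preserving SC, if and only if
$P_1$ and $P_2$ have a clock in common.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, each $\Lin(\preceq)$ is composable and every
composable protocol is contained in one of them. It suffices to show that
distinct clocks give incomparable protocols. Name the clocks so that
$t \preceq u$ and $u \prec' t$ for some $t$ and $u$. Let a store of $1$ with
$\pts = \ts = t$ be followed by another processor's load with
$\pts = \ts = u$. This history is linearizable under $\preceq$ exactly when
the load returns $1$, and under $\preceq'$ exactly when it returns $0$. The
second statement is Theorem~\ref{thm:main} for $P_1 \cup P_2$.
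\end{proof}

No fixed number of banks would suffice in Theorem~\ref{thm:main}. For
$k \ge 2$, let $T = \mathbb{Z}_k$ and let $\le$ be equality. Let $P$ contain
the signals and, for each $t$, the history in which a store of $1$ with
timestamp $t+1$ is followed by another processor's load of $0$ with
timestamp $t$. That history is linearizable exactly when $t \prec t+1$. Any
$k-1$ of these demands can be met by a clock, so every execution with fewer
than $k$ banks is SC. All $k$ cannot be met together, so $P$ is not SC.

\section{Dichotomy and Decidability} \label{sec:decide}

The clock in Theorem~\ref{thm:main} is obtained nonconstructively. For
protocols that only compare timestamps, we now reduce the candidates to two
(Section~\ref{sec:dichotomy}) and show how to test them
(Section~\ref{sec:algorithm}).

\subsection{Dichotomy} \label{sec:dichotomy}

A protocol is {\it comparison-based} if $T$ is the set of positive rationals
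with its usual order, and $P$ is closed under applying an increasing
bijection of $T$ to all timestamps. Tardis takes this form when timestamps
are rational and a store may choose any $\ts$ with $\ts \ge \pts$ and
$\ts > \rts$. This version includes every behavior of the integer rules.

\begin{theorem}[Dichotomy] \label{thm:dichotomy}
A comparison-based protocol is composable if and only if all its histories
are linearizable in physical time, or all its histories are linearizable in
Tardis time.
\end{theorem}

\begin{proof}
Both timings come from clocks, so either condition suffices. Conversely, let
$\preceq$ be a clock for $P$. An increasing bijection of $T$ can move any
finite set of timestamps into any given infinite set. Doing so changes
precedence in neither physical time nor Tardis time.

If some epoch is infinite, move the timestamps of a history into that epoch.
There physiological time agrees with physical time, so the first condition
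holds. Otherwise there are infinitely many epochs. Move the timestamps into
a set with one element from each. On this set $\preceq$ agrees with $\le$,
so the second condition holds.
\end{proof}

\subsection{Decidability} \label{sec:algorithm}

A {\it rule-based protocol} describes a bank with one address. It has a home
and one cache for each processor, and the caches are identical. Each of them
has finitely many Boolean variables, data registers and timestamp registers,
all initially zero. Data values are natural numbers, timestamp registers
hold nonnegative rationals, and $T$ is the set of positive rationals. A
request waits in a buffer at its cache until it is answered.

There are finitely many rules, and each acts on the home and one cache. A
rule is given by a Boolean formula over the old and new values of their
variables. The formula may test the type of the waiting request, and may
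compare old and new timestamp registers and the waiting $\pts$. Data is
never tested. It is only copied between registers or from a waiting store. A
rule may answer the waiting request from its registers, with a timestamp no
less than $\pts$. The protocol consists of the histories of all finite runs.

One Boolean variable marks a cache as {\it tracked}. The protocol
{\it tracks at most $k$ caches} if no run has more than $k$ tracked caches
at a time, and every rule for an untracked cache is of one of two kinds.
\begin{itemize}
\item A {\it passive} rule leaves the home unchanged and the cache
untracked.
\item A {\it miss} rule requires a waiting request, reads nothing else from
the cache, and overwrites all its variables and registers.
\end{itemize}
The number of untracked caches that hold copies is not limited. The
comparison-based version of Table~\ref{tab:rules} has $k = 1$: the owner is
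tracked, a sharer load is passive, and the two misses are miss rules.

\begin{theorem}[Decidability] \label{thm:decide}
Given $k$ in unary and a rule-based protocol that tracks at most $k$ caches,
composability can be decided in polynomial space. For such a protocol that
relays, this decides SC for all numbers of processors, addresses and data
values.
\end{theorem}

The proof uses a known test for registers~\cite{gk,beeh}. We prove it here
because we need it for an arbitrary timing. The {\it value} of an operation
is the value that it stores or returns.

\begin{lemma} \label{lem:pattern}
Consider a history of one address in which stores write distinct nonzero
values, and every load returns $0$ or a stored value. Add a store of $0$
that precedes all other operations. The history is not linearizable in a
given timing if and only if one of the following patterns occurs.

{\bf Pattern 1:} A load precedes the store of its value.

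{\bf Pattern 2:} For two values $v \ne w$, some operation with value $v$
precedes one with value $w$, and some operation with value $w$ precedes one
with value $v$.
\end{lemma}

\begin{proof}
In a legal order, the operations with one value are consecutive and begin
with the store. Either pattern therefore rules out linearizability.

Suppose that neither pattern occurs. Let $e(v)$ be the least end, and $s(v)$
the greatest start, among the operations with value $v$. Draw an arc
$v \to w$ if $v \ne w$ and $e(v) < s(w)$. Suppose that there is a cycle, and
choose $v$ on it with least $e(v)$. Let $z \to w \to v$ be consecutive arcs
of the cycle. Then $e(v) \le e(z) < s(w)$, so $v \to w$, which gives
Pattern 2. The graph is therefore acyclic.

List the values in topological order, which begins with $0$. For each value,
list its store and then its loads by increasing start. This order is legal.
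It respects precedence between different values by construction, and within
one value because Pattern 1 is absent.
\end{proof}

\begin{proof}[Theorem~\ref{thm:decide} Proof]
A rule-based protocol is comparison-based. By Theorem~\ref{thm:dichotomy},
it suffices to decide, for physical time and for Tardis time, whether some
history of one bank is not linearizable. We make the data, the caches and
the timestamps finite in turn.

{\it Data.} Since data is only copied, any run remains a run when its stores
are given distinct nonzero values. If the new history is linearizable, the
same order linearizes the old one. So we only have to search for a pattern
of Lemma~\ref{lem:pattern}. A pattern involves at most two values and four
operations. Rename its nonzero values to $1$ and $2$, and all other nonzero
values to $3$. We obtain a run whose stores write values in $\{1,2,3\}$,
with $1$ and $2$ written at most once each, and with a pattern on values in
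$\{0,1,2\}$. Conversely, such a run keeps its pattern when the stores of $3$
are given distinct new values. At most six processors issue the operations
of the pattern and the stores of $1$ and $2$. Call them {\it observed}.

{\it Caches.} Consider a reduced system with the home, six observed caches
and $k+1$ spare caches. Spare caches issue only loads and stores of $3$. An
untracked spare cache may be reset to its initial state at any time. A reset
amounts to abandoning one processor and starting a new one. Since histories
may have unanswered requests, every run of the reduced system gives a run of
the protocol.

Conversely, take a run of the protocol as above. Represent each unobserved
tracked cache by a spare cache. Skip the requests and passive steps of
unobserved untracked caches. When such a cache fires a miss rule, reset a
free spare cache, issue the same request there, and fire the same rule. The
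rule reads only the home and the request, so it has the same effect. The
home, the observed caches and the tracked caches thus pass through the same
states as before. The observed events are unchanged, so the pattern is kept.

{\it Timestamps.} Give each cache one more register for the timestamp of its
last response, so that requests can be kept nondecreasing. Add a monitor
that enforces the restrictions on stores and guesses the operations of the
pattern. It records their values, the timestamps of at most four events, and
the physical order of those events. The resulting system has polynomially
many bits and timestamp registers.

Suppose that two configurations agree on the bits and on all comparisons
among the registers and $0$. Then an increasing bijection of the nonnegative
rationals maps one to the other, and it maps runs to runs. We may therefore
search the graph of such classes of configurations. A class has a
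description of polynomial size, and an edge is checked by guessing the joint
order of the old and new registers. Reachability in this graph is in
nondeterministic polynomial space, and so in polynomial space by Savitch's
theorem.
\end{proof}

\section{Leases} \label{sec:lease}

Tardis pays for avoiding invalidations in two ways. Its timestamps grow
without bound, and one jump in a processor's timestamp can expire many
unmodified lines~\cite{tardis,tardis2}. In our model, richer timestamps
remove neither cost.

Let $h \in P$ be a history of a bank with one address, with no stores and no
unanswered requests. Processor $p$ has a {\it silent hit} at $t$ after $h$
if there is a load $L$ by $p$, with $\pts(L) = t$ and value $0$, that has
the following property: whenever $hg \in P$ and $g$ contains only events of
other processors, $hgL \in P$. This holds if the cache of $p$ can answer $L$
by itself and is never notified of what other processors do. A
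{\it store after} $h$ is an answered store $W$ of a nonzero value, by a
processor other than $p$, with $hW \in P$.

\begin{theorem} \label{thm:lease}
Let $P$ be composable, and let $\preceq$ be a clock for it.
\begin{enumerate}
\item If $p$ has a silent hit at $t$ after $h$, and $W$ is a store after
$h$, then $t \prec \ts(W)$.
\item Suppose that for every $u \in T$, some $h$ admits both a store and a
silent hit at a timestamp $t \ge u$. Then $T$ is infinite.
\item Let $W_1, \dots, W_M$ be stores after $h_1, \dots, h_M$. Say that
$W_i$ expires $h_j$ if $p$ has no silent hit after $h_j$ at any
$t \ge \ts(W_i)$. Then some $W_i$ expires all $M$ histories, and a uniformly
random $W_i$ expires at least $(M+1)/2$ of them in expectation.
\end{enumerate}
\end{theorem}

\begin{proof}
In the history $hWL$, the load returns $0$, so $W$ cannot precede $L$ in
physiological time. Since $W$ is answered before $L$ is requested, we must
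have $t \prec \ts(W)$. This proves part 1. Under the hypothesis of part 2,
part 1 shows that $\preceq$ has no greatest element, so $T$ is infinite.

For part 3, part 1 shows that $W_i$ expires $h_j$ whenever
$\ts(W_j) \preceq \ts(W_i)$. A store whose timestamp is greatest under
$\preceq$ therefore expires every history. Since $\preceq$ is total, the
inequality holds for at least $M(M+1)/2$ ordered pairs $(i,j)$.
\end{proof}

Part 1 says that every such copy has an expiry time, whether or not the
protocol stores one. Part 3 applies to a processor that caches $M$ unwritten
addresses in different banks. There is one address such that, if it is
stored to and the writer then signals the processor, none of the $M$ copies
can still be used silently.

\section{Protocols That Do Not Relay} \label{sec:norelay}

For a protocol that does not relay, SC need not imply that a clock exists.
Let $T$ be the positive integers, and let every operation receive
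$\ts = \pts + 1$. Let a bank be linearizable in physical time, with one
exception: a load may repeat the value of the same processor's previous load
of that address if its $\pts$ equals the $\ts$ of that load. Two such loads
are adjacent in program order, so the second can be placed directly after
the first in the memory order. The protocol is therefore SC.

Suppose that it had a clock. A load with $\ts = 2$ can read from a store
with any $\pts$, so all timestamps from $2$ onward lie in one epoch. On
these timestamps physiological time is physical time. But a load can repeat
the value $0$ after another processor has completed a store of $1$, which is
not linearizable.

The dichotomy does survive without relaying if processors always advance
their timestamps. Call a history {\it ticking} if every request has a
timestamp strictly greater than that of the processor's previous response.
{\it Logical time} is the timing that maps each event to its timestamp. Call
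a protocol {\it responsive} if it contains a history of the following form:
one processor loads $0$, and then another completes a store of $1$ to the
same address, with a $\pts$ greater than the $\ts$ of the load. Both
operations may raise their timestamps by any amount.

\begin{theorem} \label{thm:tick}
Let $P$ be comparison-based and responsive. All ticking executions of $P$
are SC if and only if all its ticking histories are linearizable in physical
time, or all of them are linearizable in logical time.
\end{theorem}

We use the product Ramsey theorem~\cite{grs} in the following form. For all
$n$ and $c$ there is an $r$ with this property. If the pairs $(A,B)$ of
$n$-element subsets of $\{1, \dots, r\}$ are colored with $c$ colors, then
there are $2n$-element sets $U$ and $V$ such that all pairs with
$A \subseteq U$ and $B \subseteq V$ have one color.

\begin{proof}[Theorem~\ref{thm:tick} Proof]
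A ticking execution has ticking bank histories, and its program order
implies precedence in both timings. So either condition suffices by
Lemma~\ref{lem:local}.

Conversely, suppose that all ticking executions are SC. Let $h_1$ be a
ticking history that is not linearizable in physical time, and $h_2$ one
that is not linearizable in logical time. Let each have at most $n$ events,
and choose $r$ for $n^4$ colors. For each pair $(A,B)$ and each
$i \in \{1,2\}$, run a copy $h_i(A,B)$ on its own processors and bank. Its
distinct timestamps are replaced, in order, by the first elements of $A$.
Its events occur, in order, in the slots given by the first elements of $B$.
Events within one slot are ordered arbitrarily.

For operations in different copies, write $X \lhd Y$ if $\ts(X) < \pts(Y)$
and the response of $X$ lies in an earlier slot than the request of $Y$. For
each such pair, add the history from the definition of responsiveness on a
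new bank. The processor of $X$ issues the load just after $X$, with
timestamps in the open interval $(\ts(X), \ts(X) + \frac12)$. The processor
of $Y$ issues the store just before $Y$, with timestamps in
$(\pts(Y) - \frac12, \pts(Y))$. Operations added at the same place use
successive disjoint subintervals. These bank histories belong to $P$ because
$P$ is comparison-based.

The result is a ticking execution, so it has a legal order $<_m$ containing
$<_p$. Each added load returns $0$ and must come before its store. Hence
$X \lhd Y$ implies $X <_m Y$.

The restriction of $<_m$ to each copy is legal. So $h_1(A,B)$ has operations
with $Y_1 <_m X_1$ although $X_1$ precedes $Y_1$ in physical time. Likewise,
$h_2(A,B)$ has operations with $Y_2 <_m X_2$ although
$\ts(X_2) < \pts(Y_2)$. Color $(A,B)$ by these four operations, viewed as
operations of $h_1$ and $h_2$. Let $U$ and $V$ be the sets given by the
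product Ramsey theorem, and let $(X_1,Y_1,X_2,Y_2)$ be their color.

Suppose that the response of $X_1$ is the $j$-th event of $h_1$. Let $B_1$
consist of the first $j$ and the last $n-j$ elements of $V$, and let $B_2$
consist of the remaining $n$. Suppose that $\ts(X_2)$ is the $l$-th smallest
distinct timestamp of $h_2$. Let $A_2$ consist of the first $l$ and the last
$n-l$ elements of $U$, and let $A_1$ consist of the remaining $n$.

Consider the copies $h_1(A_1,B_1)$ and $h_2(A_2,B_2)$. All events of the
second lie physically between the response of $X_1$ and the request of
$Y_1$. All timestamps of the first lie strictly between $\ts(X_2)$ and
$\pts(Y_2)$. Thus $X_1 \lhd Y_2$ and $X_2 \lhd Y_1$, and
\[
Y_1 <_m X_1 <_m Y_2 <_m X_2 <_m Y_1,
\]
which is impossible.
\end{proof}

\section{Related Work} \label{sec:related}

Plakal et al.~\cite{plakal} used Lamport clocks to prove a directory
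protocol sequentially consistent. Tardis~\cite{tardis} builds the timestamps
into the protocol and introduced physiological time. It was proved correct
for SC in~\cite{proof} and for Total Store Order in~\cite{tardis2}.
Ekstr\"om and Haridi~\cite{eh} proved a replicated memory sequentially
consistent by showing that each register is linearizable in logical time.
These works show that a particular clock suffices for a particular protocol.
To our knowledge, the existence of a clock has not been shown to be
necessary before.

Herlihy and Wing~\cite{hw} proved that linearizability is local and that SC
is not. Vitenberg and Friedman~\cite{vf} studied which other consistency
conditions are local. For transactions, Weihl~\cite{weihl} gave several
local properties, one of them based on timestamps, and showed that each is
optimal. Corollary~\ref{cor:max} is similar in spirit, and lists all the
maximal choices in our setting. The use of extra shared variables to make
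physical order observable comes from Filipovi\'c et al.~\cite{fory}. The
case of Theorem~\ref{thm:main} with a single timestamp is essentially their
argument. That Ramsey's theorem makes an arbitrary order on a grid
lexicographic on a subgrid is a known phenomenon, studied by Fishburn and
Graham~\cite{fg}.

Alur, McMillan and Peled~\cite{amp} showed that SC is undecidable for
general finite-state protocols. Qadeer~\cite{qadeer} gave an algorithm for
fixed numbers of processors and addresses. It assumes data
independence~\cite{wolper} and that stores to an address take effect in
physical order. Bingham, Condon and Hu~\cite{bch} decide a bounded form of
SC. Theorem~\ref{thm:decide} covers unboundedly many processors, addresses
and timestamps and assumes no store order. In exchange, it needs independent
addresses, relaying, comparison-only timestamps and bounded tracking.
Lemma~\ref{lem:pattern} goes back to Gibbons and Korach~\cite{gk}, and the
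reduction of linearizability to reachability through such patterns is due to
Bouajjani et al.~\cite{beeh}.

\section{Conclusion} \label{sec:conclusion}

For symmetric protocols that are built from independent banks and can relay,
SC at every system size is equivalent to linearizability in the
physiological time of one clock. The result does not cover protocols that
are correct only on a machine of fixed size, timestamps whose meaning
depends on the names of processors or banks, or banks that coordinate
directly. Corresponding characterizations for those settings, and for
relaxed memory models, remain open.

\end{document}
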